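\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1 [#2]}\par\noindent}
\begin{document}

\title{\LARGE \bf Global convergence of two-level sliding-mode control is coNP-hard,\\ even for SEIR epidemics with many latent stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliding-mode controller that only alternates two values of a gain can hold an epidemic at a prescribed level. Bisiacco and Pillonetto gave elementary necessary and sufficient conditions for this to work locally, and proved global convergence for two planar models. We show that, when the dimension is part of the data, global convergence admits no efficiently checkable characterization unless P\,=\,NP. For any fixed positive rational reproduction numbers, one below and one above one, deciding global convergence is strongly coNP-hard. This holds already for the SEIR model with many latent stages and frozen susceptibles, controlled by a locally stabilizing threshold on a positively weighted count of the infected. From a graph we build a closed loop that has a periodic sequence of lockdowns if the graph contains a clique of a given size. Otherwise it converges from every nonzero nonnegative state, even under small unknown time variations of the gains. Hardness persists in the nonlinear model with waning immunity. The same construction shows that global asymptotic stability of a continuous-time linear system in feedback with a single relay, or with a single saturation, is strongly coNP-hard, even when local stability is known.
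\end{abstract}

\section{Introduction}

Many control systems act through a device that has only two positions. The basic model is a linear plant in feedback with a relay \cite{Tsypkin}, and sliding-mode theory explains how such a device can regulate the plant exactly \cite{Utkin,Filippov}. Near the target the theory is algebraic: it suffices that the input acts on the switching function with the right sign and that the sliding dynamics have a Hurwitz polynomial.

Far from the target much less is known. A stable equilibrium may coexist with oscillations that local analysis does not reveal \cite{LK}. Frequency criteria \cite{Popov,MR} and Lyapunov functions on the switching surface \cite{GMD} can exclude them, but these conditions are only sufficient.

Bisiacco and Pillonetto \cite{BP} studied the system $\dot x=Fx+gHx\gamma(t)$, whose gain must belong to one of two disjoint intervals. They showed that local sliding-mode regulation to a nonzero equilibrium is characterized by controllability and a sign condition on two determinants. In their application the intervals represent lockdown and freedom, see also \cite{BP2}. An epidemic need not start near the target, so the property of practical interest is global convergence. They proved it, with constant gains, for the planar SEIR and SAIR models. For larger models their result is local. This raises the question whether their theorem has a global counterpart.

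We prove that no efficiently checkable counterpart exists in arbitrary dimension, unless P\,=\,NP. The obstruction appears under very favourable hypotheses: the plant is a chain of compartments, the switching function has positive coefficients, and the local theorem applies. We obtain the same conclusion for the classical loops with one relay or one saturation.

The closest earlier result is due to Blondel and Tsitsiklis \cite{BT}. They proved NP-hardness of stability for discrete-time systems that use two unrestricted matrices on two half-spaces. In discrete time, stability is undecidable when every coordinate is saturated \cite{BBKT}, and for linear model predictive control \cite{Lofberg}. In continuous time, hardness or undecidability is known for polynomial vector fields \cite{AP,Bhatt,SLL}. These constructions use many nonlinear terms, or switch whole matrices at the ticks of a clock. Here there is one scalar switch and no clock, and all Filippov solutions must be accounted for, including those that slide intermittently. We know of no published hardness result for global stability of a continuous-time loop with a single relay or saturation.

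Section \ref{Mot} introduces the epidemic model and Section \ref{Res} states the results. After the conclusions, the Appendix contains all the proofs.

\section{A motivating example: an epidemic with several latent stages}\label{Mot}

Latent periods are usually not exponentially distributed, and a standard remedy is to split the exposed class into $m$ stages \cite{WRK}. If $\beta(t)$ is the contact rate, $S(t)$ the susceptible fraction and $\gamma=\beta S$, the infected classes obey
\begin{equation}\label{model}
\dot E_1=\gamma(t)I-\alpha E_1,\qquad \dot E_j=\alpha(E_{j-1}-E_j)\quad(2\le j\le m),\qquad \dot I=\alpha E_m-\delta I .
\end{equation}
As in \cite{BP}, we regard $\gamma$ as the control. With $x=(E_1,\dots,E_m,I)^T$ and $n=m+1$, this is $\dot x=Fx+gHx\gamma$, where $g$ is the first unit vector and $Hx=I$. For a target $I_0>0$, the point
$$x_{eq}=I_0\,(\delta/\alpha,\dots,\delta/\alpha,1)^T$$
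is an equilibrium for $\gamma=\delta$.

Let $0<r_L<1<r_F$ be the reproduction numbers under lockdown and freedom. Given a row vector $K$ and a small tolerance $\eta\ge0$, the control law is
\begin{equation}\label{law}
\begin{array}{ll}
\gamma(t)/\delta\in[r_L-\eta,\,r_L+\eta] & \mbox{if } K(x-x_{eq})>0,\\[2pt]
\gamma(t)/\delta\in[r_F-\eta,\,r_F+\eta] & \mbox{if } K(x-x_{eq})<0 .
\end{array}
\end{equation}
Solutions are meant in the sense of Filippov: $\gamma$ is measurable, and on the sliding surface $Kx=Kx_{eq}$ the ratio $\gamma/\delta$ may take any value in $[r_L-\eta,r_F+\eta]$. The case $\eta=0$ is the two-valued law with frozen susceptibles. We call the loop \emph{globally convergent} if every solution with $x(0)\ge0$, $x(0)\ne0$ tends to $x_{eq}$.

Each $E_j$ is a linear combination of $I$ and its derivatives. Hence, if $K_1>0$, there is a monic polynomial $\Delta$ of degree $n-1$ such that
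$$K(x-x_{eq})=K_1\alpha^{-m}\,\Delta\Big(\frac{d}{dt}\Big)(I-I_0).$$
It is the characteristic polynomial of the sliding dynamics, and $K_1\Delta(s)=K\operatorname{adj}(s-F)g$. So \eqref{law} is the controller of \cite{BP}, where $K$ is written with the opposite sign. The pair $(F,g)$ is controllable and $\det[F+gH\gamma]=(-1)^n\alpha^m(\delta-\gamma)$. By \cite[Theorem 1]{BP}, $x_{eq}$ is therefore locally asymptotically stable whenever $\Delta$ is Hurwitz. For $m=1$ and $\eta=0$, that paper shows that convergence is then global.

An informal example suggests why many stages behave differently. With many stages, $Kx$ can approximate the number of infections during the last $T$ days. This count is constant whenever incidence is $T$-periodic, so it does not tell one periodic calendar of lockdowns from another. Small changes in the weights then decide which calendars can sustain themselves. We will use these changes to pose a combinatorial problem.

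\section{Results}\label{Res}

\subsection{Hardness theorem for global convergence}

\begin{theorem}\label{Main}
Fix rational numbers $0<r_L<1<r_F$. Consider a graph $\mathcal G$ and an integer $k\ge2$ not exceeding its number of vertices.

Then one can compute in polynomial time an integer $m$, positive rationals $\alpha,\delta,I_0,\eta_0$ and a rational row vector $K$ with positive entries, all with polynomially bounded numerators and denominators, such that the loop \eqref{model}--\eqref{law} has the following properties.
\begin{itemize}
\item[(i)] The polynomial $\Delta$ is Hurwitz, so $x_{eq}$ is locally asymptotically stable for $0\le\eta\le\eta_0$.
\item[(ii)] If $\mathcal G$ has no $k$-clique, the loop is globally convergent for $0\le\eta\le\eta_0$. Every nonzero nonnegative solution lies on the sliding surface from some finite time on.
\item[(iii)] If $\mathcal G$ has a $k$-clique, the loop with $\eta=0$ has a strictly positive periodic solution that crosses the sliding surface transversally $2k$ times per period.
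\end{itemize}
In particular, deciding global convergence is strongly coNP-hard, even for $\eta=0$, positive $K$ and Hurwitz $\Delta$.
\end{theorem}

\medskip
The theorem also limits methods that search for a certificate, such as a Lyapunov function or a multiplier. Unless NP\,=\,coNP, no class of certificates of polynomial size, verifiable in polynomial time, exists exactly for the globally convergent loops.

What is hard is to verify a given surface. Finding some convergent surface is easy. Take $K=(1,\dots,1)$, so that $K\dot x=(\gamma-\delta)I$. A solution that never met the surface would vanish under lockdown or diverge under freedom, which is impossible. Once on the surface it stays there with $\gamma=\delta$, and it converges by the Perron--Frobenius theorem. The difficulty thus comes with the freedom to assign the sliding dynamics.

\subsection{Applications}

\subsubsection{SEIRS}
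The result does not depend on freezing the susceptibles. Complete \eqref{model} with waning immunity:
\begin{equation}\label{seirs}
\gamma=\beta S,\qquad \dot S=-\beta SI+\delta R,\qquad \dot R=\delta I-\delta R .
\end{equation}
All classes are nonnegative and sum to one. Let $\beta=\delta r_L$ if $Kx>Kx_{eq}$ and $\beta=\delta r_F$ if $Kx<Kx_{eq}$, with intermediate values allowed on the surface.

\begin{corollary}\label{CorS}
Take the data of Theorem \ref{Main}. If $\mathcal G$ has no $k$-clique, every solution of the controlled SEIRS model with $x(0)\neq0$ tends to the equilibrium where $x=x_{eq}$. Otherwise the model has a nonconstant positive periodic solution.
\end{corollary}

\subsubsection{One relay or one saturation}
Let $\sat$ be the projection onto $[-1,1]$, and let $\sign(0)=[-1,1]$.

\begin{corollary}\label{CorR}
For each of the systems
\begin{equation}\label{relay}
\dot x\in Ax-g\sign(Kx),\qquad\qquad \dot x=Ax-g\sat(Kx),
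\end{equation}
with $A\in\mathbb Q^{n\times n}$, $g\in\mathbb Q^{n\times1}$, $K\in\mathbb Q^{1\times n}$ and $n$ part of the input, deciding global asymptotic stability of the origin is strongly coNP-hard. This remains true if $A$ is Metzler, $g$ and $K$ are nonnegative, and the origin is known to be locally asymptotically stable.
\end{corollary}

\section{Conclusions}

Local convergence of two-level sliding-mode control reduces to linear algebra, while global convergence is coNP-hard even for a positive chain of compartments. Corollary \ref{CorR} shows that the cause is neither the bilinear form of the model nor the discontinuity of the law. Unless P\,=\,NP, exact and efficient global criteria must restrict the class of systems or of surfaces further.

Ours is a worst-case result. The instances have many stages and widely separated rates, and are not calibrated to a disease. We prove that the periodic solutions exist, but not that they attract. We do not address the planar conjecture of \cite{BP} or the complexity in a fixed dimension, and we do not know whether the general problem is decidable.

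\section{Appendix}

Throughout, we set
$$\rho=r_F-r_L,\qquad p=\frac{1-r_L}{\rho}\in(0,1),\qquad U=[-p,1-p],$$
so that $1+\rho u$ maps $U$ onto $[r_L,r_F]$. Let $p_2\ge2$ be the denominator of $p$ in lowest terms. The relay $\mathcal U(\sigma)$ equals $\{-p\}$ for $\sigma>0$, $\{1-p\}$ for $\sigma<0$, and $U$ for $\sigma=0$.

\subsection{A preliminary lemma}

A time-invariant loop can only encode a problem that is invariant under shifts. We first put the NP-complete clique problem \cite{Karp} in this form. The use of distinct triple sums to embed a graph in a circulant graph follows Codenotti, Gerace and Vigna \cite{CGV}.

For a vector $\mathsf u$ indexed by $\mathbb Z_N$, write $\nabla\mathsf u_i=\mathsf u_i-\mathsf u_{i-1}$. A \emph{jump} is an index with $\nabla\mathsf u_i\ne0$.

\begin{lemma}\label{Comb}
From $(\mathcal G,k)$ one can compute in polynomial time a multiple $N\ge k$ of $p_2$ and a form
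$$\mathsf Q(\mathsf u)=\theta\sum_i\mathsf u_i^2+\sum_{j=1}^{N-1}b_j\sum_i\mathsf u_i\mathsf u_{i-j},\qquad \theta,b_j\ge1,$$
whose coefficients are rationals with polynomially bounded numerators and denominators, such that:
\begin{itemize}
\item if there is no $k$-clique, then $\mathsf Q\ge1$ on $\{-p,1-p\}^N$;
\item if there is one, some $\mathsf u\in\{-p,1-p\}^N$ has zero sum, exactly $2k$ jumps and $\mathsf Q(\mathsf u)=-1$. Two of its jumps have the same sign if and only if their difference is a multiple of $p_2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Take $k$ copies of the vertex set, coloured $0,\dots,k-1$. Join two copies when their colours differ and the original vertices are adjacent. This preserves the existence of a $k$-clique, and every $k$-clique now uses all the colours. Let $V$ be the new number of vertices.

Choose positive multiples $\lambda'_v$ of $p_2$, one per vertex, such that a sum of three of them (repetitions allowed) determines its terms. A greedy choice gives $\bar\lambda:=\max\lambda'_v\le\mathrm{const}\cdot V^5$. Let $M$ be the least positive integer with
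$$M\equiv p_2 \pmod{p_2^2},\qquad M':=\min(p,1-p)M>(k+1)\bar\lambda .$$
Then $pM$ is an integer not divisible by $p_2$. Put
$$N=kM,\qquad L=M'-\bar\lambda,\qquad \lambda_v=\mathrm{colour}(v)\,M+\lambda'_v,$$
and note that $(k+1)L>kM'$. Let $D\subset\mathbb Z_N$ consist of the differences $\lambda_v-\lambda_{v'}$ with $v,v'$ adjacent. Its elements are nonzero multiples of $p_2$. Reducing modulo $M$ shows that triple sums of the $\lambda_v$ determine their terms modulo $N$.

Suppose that $k$ residues have all their differences in $D$. After a shift they are $0$ and $\lambda_{v_i}-\lambda_{v_i'}$, $1\le i<k$, with $v_i,v_i'$ adjacent. For $i\ne j$ there are adjacent $v,v'$ such that $\{v_i,v_j',v'\}=\{v_i',v_j,v\}$ as multisets. Adjacent vertices are distinct, so the pairs $(v_i,v_i')$ and $(v_j,v_j')$ agree in one coordinate and are adjacent in the other. Distinct ordered pairs that pairwise agree in some coordinate all agree in the same one. Hence the graph has a $k$-clique.

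Now let $\mathrm{cut}_j=\sum_i(\mathsf u_i-\mathsf u_{i-j})^2$ and $\Pi=\sum_i\sum_{j\in D}\nabla\mathsf u_i\nabla\mathsf u_{i-j}$, and define
$$\mathsf Q=\frac{2k(k-1)-1}{p(1-p)N}\sum_i\mathsf u_i^2-\Pi+N^2\,(L\,\mathrm{cut}_1-\mathrm{cut}_L)+10N^3\Big(\sum_i\mathsf u_i\Big)^2 .$$
The last term makes every entry of the symmetric circulant matrix of $\mathsf Q$ at least $1$.

Let $\mathsf u\in\{-p,1-p\}^N$. Then $\Pi\le N(N-1)$ and $\sum\mathsf u_i$ is an integer. Also $L\,\mathrm{cut}_1-\mathrm{cut}_L$ is a nonnegative integer, which vanishes exactly when the jumps are at least $L$ apart. If either integer is nonzero, then $\mathsf Q\ge1$. If both vanish, then
$$\mathsf Q=2k(k-1)-1-\Pi .$$
In that case one of the two values is taken $kM'<(k+1)L$ times, so there are at most $k$ jumps of each sign. Only pairs of jumps with equal signs and difference in $D$ contribute positively to $\Pi$. Without a clique, this gives $\Pi\le2k(k-1)-2$ and $\mathsf Q\ge1$.

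Given a clique, let $\mathsf u=1-p$ on the intervals $[\lambda_v,\lambda_v+pM)$ with $v$ in the clique, and $\mathsf u=-p$ elsewhere. The sum is zero and the jumps are at least $L$ apart. Modulo $p_2$, upward jumps are at $0$ and downward jumps at $pM\not\equiv0$. Thus $\Pi=2k(k-1)$ and $\mathsf Q=-1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{Main}}

Steps 1--3 construct the loop and prove (i). Steps 4--5 prove (ii), and Steps 6--7 prove (iii).

\step{1}{Choice of the model and of the surface}
Let $\bar b=\theta+\sum b_j$ and define
$$\ell=\max(\lceil8N\bar b\rceil,\ell_0),\qquad T=N\ell,\qquad \nu=\ell^{-c_*}.$$
From now on, $X\lesssim Y$ and $X=O(Y)$ both mean $|X|\le\ell^{c}\,Y$, where $c$ depends only on $r_L,r_F$ and not on $c_*$. Finitely many such estimates occur. We take the integer $c_*$ large compared with all their exponents, and then the integer $\ell_0$ so large that $e^{-\ell/2}\le\nu^{20}$ for all $\ell\ge\ell_0$. Neither choice depends on the graph. Put
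$$\alpha=\nu^{-10},\qquad m=2T\alpha,\qquad\delta=\nu^{12},\qquad I_0=\nu^7,\qquad\eta_0=\nu^5 .$$

Let $G(t)=\frac12e^{-|t|}$ and $\phi(t)=t\max(1-t^2,0)^3$. Let $\varsigma_j=1$ if $p_2$ divides $j$, and $\varsigma_j=-1$ otherwise. Define
$$W(t)=\sum_{j=1}^{N-1}\varsigma_j\,\phi(t-j\ell),\qquad
h(t)=e^{-t}1_{t\ge0}-G(t-T)+\nu^3W''(t)+\nu^4\sum_{j=1}^{N-1}b_jG(t-j\ell).$$
Then $W(T-t)=-W(t)$. On $[0,\infty)$, the function $h$ is bounded and Lipschitz with constants $O(1)$.

Let $c_0=\nu^4\theta$. For $1\le j\le m$, let $c_j$ be an integer multiple of $\alpha^{-2}$ within $\alpha^{-2}$ of $h((j-1)/\alpha)/\alpha$. Note that $\sum|c_j|\lesssim1$. The surface is given by
$$K_j=c_0+\dots+c_{j-1},\qquad 1\le j\le n .$$
These data are computable in polynomial time and have the stated size.

To check positivity, let $t=(j-1)/\alpha$. A Riemann sum gives $K_j=\nu^4\theta+\int_0^th+O(\nu^5)$. The integral over $[0,t]$ of the first two terms of $h$ is nonnegative for all $t\ge0$. It is at least $1/4$ for $t\in[1,T]$, an interval containing the support of $W$. The third term contributes $\nu^3W'(t)$ and the fourth is positive. Hence
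\begin{equation}\label{Kpos}
\nu^4/2\le K_j\lesssim1 .
\end{equation}

\step{2}{The linear part of the loop}
Introduce
$$\sigma=\frac{K(x-x_{eq})}{\delta\rho I_0},\qquad \xi_j=\frac{\alpha E_j/\delta-I}{\rho I_0}\quad(1\le j\le m),\qquad \xi_0=w=\frac{(\gamma/\delta-1)I}{\rho I_0}.$$
With $A=F+\delta gH$, the model is $\dot x=Ax+\delta\rho I_0\,gw$. It becomes
\begin{equation}\label{lin}
\dot\xi_j=\alpha(\xi_{j-1}-\xi_j)-\delta\xi_m\quad(1\le j\le m),\qquad \dot\sigma=\sum_{j=0}^mc_j\xi_j .
\end{equation}
The variables $(\xi_1,\dots,\xi_m,\sigma)$ are linear coordinates for $x-x_{eq}$, since
\begin{equation}\label{coord}
\sigma=\frac{Kx_{eq}}{\delta\rho I_0}\Big(\frac I{I_0}-1\Big)+\frac1\alpha\sum_{j=1}^mK_j\xi_j .
\end{equation}

We identify a convolution operator with its transfer function, and write $\|\cdot\|_*$ for the total variation of its kernel. This bounds its gain in $L^1$, $L^2$ and $L^\infty$, also for periodic signals. With $\zeta=\alpha/(s+\alpha)$, the response from rest satisfies
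$$\xi_j=\zeta^jw-\frac\delta\alpha(\zeta+\dots+\zeta^j)\,\xi_m .$$
Since $\|\zeta\|_*=1$ and $\delta m/\alpha=2T\delta\le1/2$, the $\xi$-subsystem is Hurwitz, and the map $w\mapsto\xi_j$ is within $4T\delta$ of $\zeta^j$ in $\|\cdot\|_*$. Let $Z(s)=sK(s-A)^{-1}g$ be the resulting stable and causal map $w\mapsto\dot\sigma$.

We compare $Z$ with a simpler operator. For a signal $u$ on $\mathbb R$, write $u_\tau=u(\cdot-\tau)$ and
$$a=(e^{-t}1_{t\ge0})*u,\qquad y=G*u,\qquad Qu=\theta u+\sum_jb_j\,y_{j\ell}.$$
Then
\begin{equation}\label{ay}
\dot a=u-a,\qquad a=y-\dot y,\qquad\ddot y=y-u .
\end{equation}
If $u$ takes values in $U$, so do $a$ and $y$, and $|\dot y|\le1/2$. Define
\begin{equation}\label{Zstar}
Z_*u=c_0u+h*u=a-y_T+\nu^3W''*u+\nu^4Qu .
\end{equation}
We claim that
\begin{equation}\label{approx}
\|Z-Z_*\|_*\lesssim\nu^5 .
\end{equation}

This is Sz\'asz's approximation \cite{Szasz}. Up to $O(\nu^{10})$ in norm, $Z-c_0$ equals $\sum_{j=1}^m\alpha^{-1}h((j-1)/\alpha)\zeta^j$. The kernel of this sum at $t\ge0$ is the expectation of $(h1_{[0,2T)})(\mathcal P/\alpha)$, where $\mathcal P$ is Poisson with mean $\alpha t$. The variance of $\mathcal P/\alpha$ is $t/\alpha$, and $h=O(e^{-T})$ beyond $2T$. So the kernel differs from $h$ by $O(\alpha^{-1/2})=O(\nu^5)$ on $[0,4T]$. Outside that interval $h$ has mass $O(e^{-\ell})$. The kernel of each $\zeta^j$ has mass at most $1/\alpha$ there, by Chebyshev's inequality. This proves \eqref{approx}.

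\step{3}{A frequency inequality and local stability}
The part $u\mapsto a-y_T$ of $Z_*$ has symbol
$$Z_0(i\omega)=\frac{1-i\omega-e^{-i\omega T}}{1+\omega^2},\qquad \re Z_0=\tfrac12\vartheta^2,\qquad\vartheta:=\frac{|1-e^{-i\omega T}|}{|1+i\omega|}.$$
Let $\hat C$ be the Fourier transform of $W''$. Since $W''$ is Lipschitz and compactly supported, $\hat C\lesssim|1+i\omega|^{-1}$. The symmetry of $W$ gives $\hat C=-e^{-i\omega T}\overline{\hat C}$, and hence $\re\hat C\lesssim\vartheta$. Completing the square,
\begin{equation}\label{freq}
\re Z_*(i\omega)\ge\tfrac14\vartheta^2+\nu^4\re Q(i\omega)-O(\nu^6),\qquad Q(i\omega)=\theta+\frac{\sum_jb_je^{-i\omega j\ell}}{1+\omega^2}.
\end{equation}

Let $0\le\mu\le\nu^{20}$. If $|\omega|\le1/T$ or $|\omega|\ge\ell$, then $\re Q\ge1/2$, so $\re Z>0$ by \eqref{approx} and \eqref{freq}. At the other frequencies $Z+\mu i\omega=Z_0+O(\nu^3)$. There $\re Z_0\ge0$ and
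$$|Z_0|^{-1}\le\frac{1+\omega^2}{\sqrt{1+\omega^2}-1}\lesssim1 .$$
Thus $Z(s)+\mu s$ avoids $(-\infty,0]$ on the imaginary axis. It also does so on large right semicircles, because $Z(\infty)=c_0>0$. By the argument principle,
\begin{equation}\label{nozero}
Z(s)+\mu s\ne0\qquad\mbox{for }\re s\ge0,\quad 0\le\mu\le\nu^{20}.
\end{equation}
The feedback term $\delta gH$ does not change the numerator $K\operatorname{adj}(s-F)g$. So $Z$ is $K_1\Delta$ divided by the Hurwitz characteristic polynomial of the $\xi$-subsystem. Taking $\mu=0$ proves (i).

\step{4}{Without a clique, the relay output has finite energy}
\emph{Claim A. Suppose there is no $k$-clique. Let $\sigma$ be locally absolutely continuous on $[0,\infty)$, and let $u(t)\in\mathcal U(\sigma(t))$ be measurable, extended by zero to $t<0$. Assume that for some finite $C$ and all $\bar t>0$,}
\begin{equation}\label{hyp}
\|\dot\sigma-Zu\|_{L^2(0,\bar t)}\le O(\nu^5)\|u\|_{L^2(0,\bar t)}+C .
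\end{equation}
\emph{Then $u\in L^2(0,\infty)$.}

\smallskip
As in Popov's criterion \cite{Popov}, we use the function $\Phi(\sigma)=\max_{v\in U}(-v\sigma)\ge0$. It satisfies $\frac d{dt}\Phi(\sigma)=-u\dot\sigma$ almost everywhere.

Suppose that $u\notin L^2$. Take a large multiple $\bar t$ of $T$ and replace $u$ by $u1_{[0,\bar t]}$. By causality this does not affect \eqref{hyp} at $\bar t$. Write $\|\cdot\|$ for the $L^2$ norm, and choose $\bar t$ so that $C\le\nu^5\|u\|$ and $1+\Phi(\sigma(0))\le\nu^5\|u\|^2$. Since $\int_0^{\bar t}u\dot\sigma\le\Phi(\sigma(0))$, we get $\langle u,Z_*u\rangle\le O(\nu^5)\|u\|^2$. Parseval's identity and \eqref{freq} give
$$\tfrac14\|a-a_T\|^2+\nu^4\langle u,Qu\rangle\le O(\nu^5)\|u\|^2 .$$
As $\|Q\|_*\lesssim1$, it follows that
\begin{equation}\label{upper}
\langle u,Qu\rangle\le O(\nu)\|u\|^2,\qquad \|y-y_T\|\le\|a-a_T\|\lesssim\nu^2\|u\| .
\end{equation}
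Let $\varepsilon=\dot\sigma+\dot y$ on $[0,\bar t]$. By \eqref{ay}--\eqref{approx} and \eqref{hyp}, $\varepsilon$ is within $O(\nu^3)\|u\|$ of $y-y_T$ in $L^2(0,\bar t)$. Hence
\begin{equation}\label{eps}
\|\varepsilon\|\lesssim\nu^2\|u\| .
\end{equation}

We now bound $\langle u,Qu\rangle$ from below. Divide time into windows $J=[rT,(r+1)T)$, and write $\|\cdot\|_J$ for the norm of $L^2(J)$. Let $\tilde a$ be the periodic extension of $a|_J$, and put
$$B_J=\sum_jb_j\int_J\tilde a\,\tilde a_{j\ell}.$$
We have $\langle u,y_{j\ell}\rangle=\langle a,a_{j\ell}\rangle$ and $\|\tilde a_{j\ell}-a_{j\ell}\|_J\le\|a-a_T\|_J$. Also $a=0$ for $t<0$, and $\int_{\bar t}^\infty a^2\le1$. Therefore
\begin{equation}\label{windows}
\langle u,Qu\rangle=\sum_{J\subset[0,\bar t]}\big(\theta\|u\|_J^2+B_J\big)+O(\nu^2)\|u\|^2 .
\end{equation}
There are two kinds of windows.

\smallskip
\emph{(a) The set $\{t\in J:\sigma(t)=0\}$ has measure at most $1$.}
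Let $l(v)=(1-2p)v+p(1-p)$. This equals $v^2$ at the endpoints of $U$, and exceeds it by at most $1/4$ inside. In $\mathsf Q$, replace each $\mathsf u_i^2$ by $l(\mathsf u_i)$. The new function is affine in each coordinate and, by Lemma \ref{Comb}, is at least $1$ at the vertices of $U^N$. So it is at least $1$ on all of $U^N$.

Apply this to $\mathsf u_i=\tilde a(t+i\ell)$ and integrate over $t\in[0,\ell)$. We obtain $\theta\int_Jl(a)+B_J\ge\ell$. Now $|\int_J(u-a)|=|\int_J\dot a|\le1$, and $l(u)=u^2$ wherever $\sigma\ne0$. Hence
$$\theta\|u\|_J^2+B_J\ge\ell-2\theta\ge\frac\ell2\ge\frac{\|u\|_J^2}{2N}.$$

\smallskip
\emph{(b) That set has measure greater than $1$.}
Almost everywhere on it, $\dot\sigma=0$ and so $\dot y=\varepsilon$. Thus some $t_0\in J$ has $\sigma(t_0)=0$ and $|\dot y(t_0)|\le\|\varepsilon\|_J$. An energy identity carries this smallness to the whole window. By \eqref{ay},
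$$\frac d{dt}\Big[\tfrac12\dot y^2-\tfrac12y^2+\Phi(\sigma)\Big]=-u\dot y-u\dot\sigma=-u\varepsilon .$$
Fix $t\in J$ and let $v=(y(t)+y(t_0))/2\in U$. Since $y(t)-y(t_0)=-\sigma(t)+\int_{t_0}^t\varepsilon$, integration gives
$$\tfrac12\dot y(t)^2=\tfrac12\dot y(t_0)^2+\big[-v\sigma(t)-\Phi(\sigma(t))\big]+\int_{t_0}^t(v-u)\,\varepsilon .$$
The bracket is nonpositive by the definition of $\Phi$. Also $|v|\le\sup_J|y|\lesssim\|y\|_J+\|\dot y\|_J$. Therefore
$$\sup_J\dot y^2\lesssim\Lambda_J:=\|\varepsilon\|_J\big(\|\varepsilon\|_J+\|u\|_J+\|y\|_J+\|\dot y\|_J\big).$$
Let $\bar a$ be the mean of $a$ on $J$. From $a=y-\dot y$ we get $\|a-\bar a\|_J^2\lesssim\Lambda_J$. Since $b_j\ge0$, we have $B_J\ge\sum_jb_j\,(T\bar a^2-\|a-\bar a\|_J^2)$. So
$$\theta\|u\|_J^2+B_J\ge\|u\|_J^2-O(\Lambda_J).$$

\smallskip
By Cauchy--Schwarz and \eqref{eps}, $\sum_J\Lambda_J\lesssim\nu^2\|u\|^2$. Inserting (a) and (b) in \eqref{windows} gives
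$$\langle u,Qu\rangle\ge\Big(\frac1{2N}-O(\nu^2)\Big)\|u\|^2 .$$
This contradicts \eqref{upper} and proves Claim A.

\step{5}{Global convergence}
Suppose there is no $k$-clique. Consider a solution with $\eta\le\eta_0$, $x(0)\ge0$ and $x(0)\ne0$. For $t>0$ we have $x\ge0$, $I>0$ and $\dot I\ge-\delta I$. The ratios $\varrho_j=\alpha E_j/(\delta I)$, with $\varrho_0=\gamma/\delta$, satisfy
$$\dot\varrho_j\le\alpha\varrho_{j-1}-(\alpha-\delta)\varrho_j .$$
Hence $\limsup\varrho_j\le(r_F+1)(1-\delta/\alpha)^{-m}\lesssim1$, and eventually $\sum E_j\lesssim\delta I$. Let $P=I+\sum E_j$. By \eqref{Kpos}, from then on
$$P=I\,(1+O(\delta)),\qquad \frac{Kx}{Kx_{eq}}=\frac P{I_0}\,(1+O(\nu^8)),\qquad \dot P=(\gamma-\delta)I .$$
If $P/I_0\ge1+\nu^6$, then $\sigma>0$ and $P$ decreases exponentially. If $P/I_0\le1-\nu^6$, then $\sigma<0$ and $P$ increases exponentially. So $|I/I_0-1|\le2\nu^6$ from some time on, which we take as $t=0$.

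Let $u$ be the point of $\mathcal U(\sigma)$ closest to $(\gamma/\delta-1)/\rho$. Then $|w-u|\lesssim\nu^5|u|$. By \eqref{lin}, $\dot\sigma$ equals $Zw$ plus an exponentially decaying term. Thus \eqref{hyp} holds, and $u,w\in L^2$ by Claim A.

It follows that $\xi_j\to0$ for $j\ge1$, so $\dot\sigma-c_0w\to0$. Wherever $\sigma\ne0$ we have $w\sign\sigma\le-\frac12\min(p,1-p)$. Hence $\sigma=0$ from some finite time on, and $x\to x_{eq}$. This proves (ii).

\step{6}{A clique gives a self-sustaining calendar}
Suppose there is a $k$-clique, and take $\mathsf u$ from Lemma \ref{Comb}. Let its jumps be $0\le n_1<\dots<n_{2k}<N$, with signs $\chi_i$, so that $\sum\chi_i=0$. Let $u^0$ be the $T$-periodic function equal to $\mathsf u_i$ on $[i\ell,(i+1)\ell)$. We will adjust its switching times and its period.

For a periodic $f$ with mean $\bar f$, let $\mathcal Jf$ be the primitive of $f-\bar f$ with zero mean. Put $q_i=\chi_i(\mathcal JQu^0)(n_i\ell)$. Integration by parts and the bound $\|G*u^0-u^0\|_{L^1(0,T)}\le2k$ give
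\begin{equation}\label{qsum}
\sum_iq_i=-\int_0^Tu^0\,Qu^0\ge-\ell\,\mathsf Q(\mathsf u)-2k\bar b\ge\frac\ell2\ge4k .
\end{equation}

Consider parameters $\pi=(X,\kappa,\psi)$, where $X\in\mathbb R^{2k}$ has zero sum and $\kappa,\psi\in\mathbb R$. The linear map
$$\mathcal L\pi=\big(2kX+\kappa\chi-\psi\mathbf 1,\ \chi\cdot X\big)\in\mathbb R^{2k+1}$$
is invertible, with $\|\mathcal L^{-1}\|\lesssim1$. Indeed, one recovers $\psi$ and $\kappa$ by taking scalar products of the first block with $\mathbf 1$ and $\chi$. Let $\pi_0=-\mathcal L^{-1}(q,0)$. By \eqref{qsum}, its last coordinate is $\sum q_i/2k\ge2$. So on the closed unit ball $\mathcal B$ around $\pi_0$ we have $\psi\ge1$ and $|\pi|\lesssim1$.

For $\pi\in\mathcal B$, define $d>0$, the period $T'$ and the switching times $t_i$ by
$$\tfrac12(d-1+e^{-d})=\nu^4\psi,\qquad T'=T+d,\qquad t_i=n_i\ell+\nu X_i .$$
The first equation is solvable because $\psi>0$, which is where $\mathsf Q(\mathsf u)<0$ is used. It gives $d\lesssim\nu^2$. Let $u$ be the $T'$-periodic function with values in $\{-p,1-p\}$ and jumps $\chi_i$ at the times $t_i$.

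Call a $T'$-periodic function $w$ \emph{admissible} if $|w|\le2$ and $\|w-u\|_{L^1(0,T')}\le\nu^5$. For such $w$ define
\begin{equation}\label{sigdef}
\sigma=\nu^4\kappa+(1+d)\big(\tfrac12-p-\bar u\big)+\mathcal JZw ,
\end{equation}
so that $\dot\sigma=Z(w-\bar w)$. Let $Y=y-(\frac12-p)$. Since $y(t-T)=y(t+d)$, the function $-Y(t)-\int_t^{t+d}Y$ is a primitive of $a-y_T$. Its mean is the middle term of \eqref{sigdef}. Therefore, by \eqref{approx},
\begin{equation}\label{sigexp}
\sigma(t)=\nu^4\kappa-Y(t)-\int_t^{t+d}Y+\nu^3(W'*u)(t)+\nu^4(\mathcal JQu)(t)+O(\nu^5).
\end{equation}
The periodization of $|h|$ is $O(1)$, so $Z_*(w-u)=O(\nu^4)$ pointwise. Also $Z(0)=O(\nu^4)$. Hence
\begin{equation}\label{shape}
\sigma=-Y+O(\nu^2),\qquad\dot\sigma=-\dot Y+O(\nu^2),\qquad\mbox{and in particular }|\sigma|,|\dot\sigma|\le1 .
\end{equation}

We evaluate the terms of \eqref{sigexp} at $t_i$.
\begin{itemize}
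\item For $|\tau|\le1$,
\begin{equation}\label{kink}
\chi_iY(t_i+\tau)=\tfrac12\int_0^\tau e^{-|s|}ds+O(\nu^{20}),\qquad \chi_i\dot Y(t_i+\tau)=\tfrac12e^{-|\tau|}+O(\nu^{20}).
\end{equation}
So the two terms in $Y$ contribute $-\nu^4\psi+O(\nu^{20})$ to $\chi_i\sigma(t_i)$.
\item We have $(W'*u)(t_i)=\sum_j\sum_{r\in\mathbb Z}\chi_jW(t_i-t_j-rT')$. The terms with $j=i$ vanish. For each $j\ne i$ only one $r$ can contribute, and by Lemma \ref{Comb} the corresponding sign $\varsigma$ is $\chi_i\chi_j$. Hence
$$\chi_i(W'*u)(t_i)=\nu\sum_j(X_i-X_j)+O(\nu^2)=2k\nu X_i+O(\nu^2).$$
\item The jumps and the period of $u$ are within $O(\nu)$ of those of $u^0$. So $\chi_i(\mathcal JQu)(t_i)=q_i+O(\nu)$.
\end{itemize}
Finally, $\int_0^{T'}w=-\nu\,\chi\cdot X+O(\nu^2)$. Together these estimates give
\begin{equation}\label{E}
\mathcal E(\pi,w):=\Big(\big(\nu^{-4}\chi_i\sigma(t_i)\big)_{i=1}^{2k},\ -\nu^{-1}\!\int_0^{T'}\!w\Big)=\mathcal L(\pi-\pi_0)+O(\nu).
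\end{equation}
We state the consequence with an auxiliary unknown $z$, so that it serves all our loops.

\smallskip\noindent
\emph{Claim B. Let $\mathcal Z$ be a nonempty compact convex subset of a Banach space. Suppose that an admissible $w$ is assigned to each $(\pi,z)\in\mathcal B\times\mathcal Z$, continuously in $L^1_{loc}$. Let $\Theta:\mathcal B\times\mathcal Z\to\mathcal Z$ be continuous. Then some $(\pi,z)$ satisfies}
$$\Theta(\pi,z)=z,\qquad\bar w=0,\qquad\sigma(t_i)=0\ \ (1\le i\le 2k),\qquad u\in\mathcal U(\sigma).$$
\emph{Moreover, $-\chi_i\dot\sigma\ge1/6$ within distance $1$ of $t_i$, and $|\sigma|\ge1/8$ at distance at least $1$ from all jumps.}

\smallskip
By \eqref{E}, the continuous map $(\pi,z)\mapsto(\pi-\mathcal L^{-1}\mathcal E(\pi,w),\,\Theta(\pi,z))$ sends $\mathcal B\times\mathcal Z$ into itself. Schauder's theorem gives a fixed point, at which $\mathcal E=0$. The bound on $\dot\sigma$ follows from \eqref{shape} and \eqref{kink}. At distance at least $1$ from all jumps, $|y-u|\le e^{-1}$. There $Y\ge\frac12-e^{-1}$ if $u=1-p$, and $Y\le-\frac12+e^{-1}$ if $u=-p$. Since $\frac12-e^{-1}>\frac18$, \eqref{shape} gives the bound on $\sigma$. In both regions the sign of $\sigma$ is the one required by $u\in\mathcal U(\sigma)$. This proves Claim B.

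\step{7}{The periodic solution of the epidemic}
Let $\mathcal Z$ consist of the pairs $(z_1,z_2)$ of $1$-periodic, $1$-Lipschitz functions with $|z_1-1|,|z_2-1|\le\nu^6$. It is convex and compact in the uniform norm. Assign to $(\pi,z)$ the admissible function
$$w(t)=\rho^{-1}\big[(1+\rho u(t))\,z_2(t/T')-1\big]\,z_1(t/T').$$
Let $\xi$ be the periodic response of the $\xi$-subsystem to $w-\bar w$. Together with $\sigma$ from \eqref{sigdef}, it is a periodic solution of \eqref{lin} with input $w-\bar w$. It thus defines a periodic state $x(t)$.

Since $\xi_j,\sigma=O(1)$, \eqref{Kpos} and \eqref{coord} give $I/I_0=1+O(\nu^8)$. Also $\dot I/I_0=\delta\rho\,\xi_m=O(\delta)$. So
$$\Theta(\pi,z)=\big(I(T'\cdot)/I_0,\ 1\big)$$
is a continuous map into $\mathcal Z$.

At the point given by Claim B, we have $\bar w=0$ and $w=uI/I_0$. Hence $x$ solves \eqref{model} with $\gamma=\delta(1+\rho u)$, and $u\in\mathcal U(\sigma)$ is the law \eqref{law} with $\eta=0$. There are $2k$ crossings per period, all transversal. We have $I>0$, and each $E_j$ is positive because it is the periodic response of the chain to the positive input $\gamma I$. This proves (iii).

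The two-valued loop is therefore globally convergent if and only if $\mathcal G$ has no $k$-clique. All its data have polynomially bounded numerators and denominators, so the hardness is strong. \hfill$\Box$

\subsection{Proof of Corollary \ref{CorS}}

Suppose there is no clique. The upper bounds on $\varrho_j$ and $P$ in Step 5 use only that $0\le\gamma\le\delta(r_F+1)$ and that $\gamma\le\delta(r_L+\eta_0)$ when $\sigma>0$. They therefore still hold, and eventually $P\le2I_0$. By \eqref{seirs}, eventually $R\le3I_0$ and $1-5\nu^7\le S\le1$. From then on $\gamma=\beta S$ obeys \eqref{law} with $\eta=\eta_0$. Theorem \ref{Main}(ii) gives $x\to x_{eq}$, and then $R\to I_0$.

Suppose there is a clique. In Step 7, let $R$ be the periodic solution of $\dot R=\delta(I-R)$, and put $S=1-P-R$. Both $S-1$ and $\dot S$ are $O(\nu^7)$. We may therefore take $S(T'\cdot)$ as the second component of $\Theta$. Claim B then gives a positive periodic solution with $\gamma=\delta(1+\rho u)S$, as required. \hfill$\Box$

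\subsection{Proof of Corollary \ref{CorR}}

Take $r_L=1/2$ and $r_F=3/2$, so that $U=[-\frac12,\frac12]$, and let $\mu=\nu^{20}$. Close the linear system \eqref{lin} by $w\in\mathcal U(\sigma)$ or by $w=\operatorname{proj}_U(-\sigma/\mu)$. In the state $2(x-x_{eq})/(\delta I_0)$ these are the two systems \eqref{relay}, with $A=F+\delta gH$ and with row vectors $K$ and $K/\mu$, respectively. They have the stated sign structure.

\subsubsection{The relay}
Since $Kg>0$ and $\Delta$ is Hurwitz, the origin is locally asymptotically stable \cite{Tsypkin,Utkin}. If there is no clique, Claim A applies to every solution with $u=w$. The last paragraph of Step 5 then gives convergence. If there is a clique, Claim B with $w=u$ and a one-point set $\mathcal Z$ gives a nonzero periodic solution.

\subsubsection{The saturation}
The linearization at the origin is Hurwitz by \eqref{nozero}.

Suppose there is no clique, and let $u=w$ along a solution. Then $u$ is Lipschitz, $u\in\mathcal U(\sigma+\mu u)$, and $\dot u\dot\sigma=-\mu\dot u^2$ almost everywhere. Write $\dot\sigma=c_0u+f$, where $f=\sum_{j\ge1}c_j\xi_j$ is bounded. By \eqref{lin}, $\dot f$ is the response to $u$ of a causal operator of norm $O(\alpha)$, plus an exponentially decaying term. Integration by parts gives
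$$\mu\int_0^{\bar t}\dot u^2=-\Big[\tfrac12c_0u^2+uf\Big]_0^{\bar t}+\int_0^{\bar t}u\dot f\le O(\alpha)\int_0^{\bar t}u^2+C .$$
As $\mu\alpha=\nu^{10}$, condition \eqref{hyp} holds with $\sigma+\mu u$ in place of $\sigma$. So $u\in L^2$. Being Lipschitz, $u$ tends to zero, and hence so do $\sigma$ and $\xi$.

Suppose there is a clique, and return to the notation of Step 6. Let $\mathcal Z$ consist of the $2k$-tuples of $1$-Lipschitz functions $z_i:[-6,6]\to U$. Define $w(t_i+\mu\tau)=z_i(\tau)$ for $|\tau|\le6$, extended periodically, and $w=u$ elsewhere. This $w$ is admissible. Put
$$\Theta_i(\pi,z)(\tau)=\operatorname{proj}_U\frac{\sigma(t_i)-\sigma(t_i+\mu\tau)}{\mu}.$$
By \eqref{shape}, $\Theta$ maps into $\mathcal Z$, and it is continuous. At the point given by Claim B, $w=\operatorname{proj}_U(-\sigma/\mu)$ within distance $6\mu$ of the jumps. Elsewhere $|\sigma|\ge\mu$ and $w=u\in\mathcal U(\sigma)$, so the same identity holds. This is a nonzero periodic solution of the saturated loop. \hfill$\Box$

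\end{document}
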